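# Optimal Consumption under a Lévy Wealth and an Ornstein–Uhlenbeck Discount Rate: a Barrier for the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximise the expected discounted consumption up to ruin when the wealth is a Lévy process with integrable positive part. The discount rate is an Ornstein–Uhlenbeck process with a positive long-term yield, and it may be correlated with the wealth. We prove that it is optimal to consume the least amount that keeps the *rate* below a barrier $R$ depending on the current wealth. As the wealth grows, $R$ converges to the critical rate of the problem with a deterministic income. Barriers for the *wealth* behave differently. If the wealth is independent of the rate and has a finite positive mean and heavy-tailed losses, then no rate-dependent wealth barrier is optimal for all initial values.

*2020 Mathematics Subject Classification:* Primary 93E20; Secondary 60G51, 91G05.

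## 1 Introduction

Irving Fisher described interest as determined by "impatience to spend income and opportunity to invest it". A household or a company with a random income has a third concern: whatever is spent today cannot absorb a loss tomorrow. The standard model for this trade-off is de Finetti's dividend problem, in which the expected discounted consumption up to ruin is maximised. For a constant discount rate, band strategies are optimal in the Cramér–Lundberg model, see [8] and [1]. By [11], a single barrier for the wealth suffices for spectrally negative Lévy processes with a completely monotone jump density. This class includes exponential and Pareto claims.

Which of these features survive if the discount rate is stochastic? For a Brownian wealth, rate-dependent wealth barriers are optimal under regime switching with positive drifts [10] and under an independent Cox–Ingersoll–Ross rate [2]. Less is known for the Ornstein–Uhlenbeck rate, which can become negative. Viscosity characterisations, without an optimal strategy, were obtained in [5] for a Brownian wealth and in [14] for a compound Poisson wealth with bounded consumption rates. The authors of [7] expect a non-linear barrier and study modified problems whose horizon does not depend on the strategy. The case of a deterministic linear income was solved by Eisenberg [6]: one consumes everything whenever the rate exceeds a constant $r^*$. This is a barrier for the rate rather than for the wealth.

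In the present paper, we show that the barrier for the rate is the one that generalises. The wealth is any Lévy process with integrable positive part, and its Gaussian component may be arbitrarily correlated with the rate. The rate satisfies the same parameter condition as in [6]. There are three results.

- There is an upper semicontinuous function $R$ such that the least consumption keeping $r_t\le R(X^C_t)$ is optimal for all initial values. For each initial wealth, no other strategy is optimal, except possibly for countably many initial rates (Theorem 3.7).
- One has $R(x)\to r^*$ as $x\to\infty$, whatever the Lévy process (Theorem 4.1).
- Let the wealth be independent of the rate, with a finite positive mean and downward jumps. If the mean deficit at ruin exceeds a constant that we specify, then $R$ fails to be non-increasing and no wealth barrier is optimal for all initial values (Theorem 4.3). For heavy-tailed losses this happens for all parameters of the rate. For every other such wealth process it happens for some parameters.

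In particular, the barrier theorem of [11] does not extend to an Ornstein–Uhlenbeck rate. The function $R$ is defined through the value function, and we do not obtain it in closed form.

In this generality the value function need not be concave or even continuous in the wealth, so we do not use the Hamilton–Jacobi–Bellman equation. Instead, we show that the marginal value of wealth decreases in the rate. This step rests on the lattice inequality of Topkis [15]; related comparative statics in the discount rate can be found in Quah and Strulovici [13]. We then bound the cost of postponing small payments and obtain the optimal strategy as a pathwise limit.

Section 2 introduces the model and the critical rate. In Section 3, we construct $R$ and prove optimality. Section 4 deals with the shape of $R$ and closes with an example.

## 2 The Model

Let $W$ be a standard Brownian motion and let $Z$ be a Lévy process independent of $W$ with $\mathbb E[Z_1^+]<\infty$. Let $\{\mathcal F_t\}$ be their augmented filtration. For $\kappa\in\mathbb R$ and $x\ge0$, the wealth without consumption is
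$$X_t=x+L_t,\qquad L_t=\kappa W_t+Z_t .$$
Running suprema and infima are denoted by $\overline L_t$, $\underline L_t$, and so on. The discount rate and the discount factor are given by
$$\mathrm dr_t=a(\tilde b-r_t)\,\mathrm dt+\tilde\sigma\,\mathrm dW_t,\quad r_0=r,\qquad D_t=\exp\Big(-\int_0^t r_s\,\mathrm ds\Big),$$
where $a,\tilde\sigma>0$. As in [6], we put $\sigma:=\tilde\sigma/\sqrt{2a}$ and assume that the long-term yield is positive:
$$b:=\tilde b-\frac{\tilde\sigma^2}{2a^2}>0 .$$
If $r'_t$ and $D'_t$ correspond to the initial rate $r'$, then
$$r'_t-r_t=(r'-r)e^{-at},\qquad D'_t=D_te^{-(r'-r)B(t)},\qquad B(t):=\frac{1-e^{-at}}a. \tag{2.1}$$

A strategy is an adapted, right-continuous, non-decreasing process $C$ with $C_{0-}=0$. Let $X^C=X-C$ and $T^C=\inf\{t\ge0:X^C_t<0\}$. We call $C$ *admissible* if it is constant on $[T^C,\infty)$ and has no jump at $T^C$ when $X^C_{T^C}<0$. Admissibility does not depend on $r$, and it implies $C_t\le x+\overline L_t$. The return function and the value function are
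$$V^C(r,x)=\mathbb E\Big[\int_{[0,\infty)}D_t\,\mathrm dC_t\Big],\qquad V(r,x)=\sup_C V^C(r,x).$$

We use the strong Markov property, the quasi-left-continuity and the zero-one law of Lévy processes, see [3].

**Lemma 2.1.** *Let $k\ge0$. The variable $\sup_{s\le t}D_se^{k|r_s|}(1+\overline L_t)$ is integrable for every $t$, and $\mathbb E[D_te^{k|r_t|}(1+\overline L_t)]$ decays exponentially as $t\to\infty$. Moreover,*
$$V^C(r,x)=\mathbb E\Big[\int_0^\infty r_tD_tC_t\,\mathrm dt\Big], \tag{2.2}$$
*and for $r\le r'$,*
$$V(r',x)\le V(r,x)\le e^{(r'-r)/a}V(r',x),\qquad V(r,x)\le \mathrm{const}\cdot e^{|r|/a}(1+x). \tag{2.3}$$

*Proof.* We have $\overline L_t\le|\kappa|\sup_{s\le t}|W_s|+\overline Z_t$. Here $\overline Z_t$ is independent of $W$, and $\mathbb E[\overline Z_t]\le(1+t)\mathbb E[\overline Z_1]<\infty$. The first claim follows because suprema of continuous Gaussian processes on bounded intervals have all exponential moments.

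The variable $-\log D_t$ is Gaussian with mean $\tilde bt+O(1)$ and variance at most $\tilde\sigma^2t/a^2$. Since $b>0$, the norm $\|D_t\|_p$ decays exponentially for some $p>1$. Hölder's inequality gives the second claim.

It follows that $D_t\to0$ a.s. and $D_s=\int_s^\infty r_tD_t\,\mathrm dt$, which yields (2.2). Finally, (2.3) follows from (2.1) and (2.2). $\square$

### 2.1 The critical rate

The level $r^*$ solves the problem of maximising $\mathbb E[D_S]$ over stopping times $S$, a problem of the type introduced in [9]. We recall its derivation from [6].

Define a measure $\mathbb Q$ by the density process $\exp(-\frac{\tilde\sigma}aW_t-\frac{\tilde\sigma^2}{2a^2}t)$. Then $D_t$ is $e^{(r_t-r)/a-bt}$ times this density. Under $\mathbb Q$, the rate is an Ornstein–Uhlenbeck process with long-term mean $\hat b:=\tilde b-\tilde\sigma^2/a^2$. For $q>0$ let
$$g_q(r):=\int_0^\infty u^{q/a-1}e^{-\sigma^2u^2/2+u(r-\hat b)}\,\mathrm du,\qquad H(r):=e^{-r/a}g_b(r).$$
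Integration by parts shows that $\frac{\tilde\sigma^2}2g_q''+a(\hat b-r)g_q'=qg_q$. Hence
$$\tfrac{\tilde\sigma^2}2H''+a(\tilde b-r)H'=rH .$$
The function $H$ satisfies $H''>0$ and tends to infinity at $\pm\infty$. Let $r^*$ be its minimum point. The differential equation shows that $r^*>0$. Put
$$\psi(r):=\frac{H(r\wedge r^*)}{H(r^*)},\qquad \tau:=\inf\{t\ge0:r_t\ge r^*\}.$$
Thus $\psi>1$ on $(-\infty,r^*)$, $\psi=1$ on $[r^*,\infty)$ and $\psi'(r^*)=0$. By Itô's formula, $D_t\psi(r_t)$ is a supermartingale. Therefore $\mathbb E[D_S]\le\psi(r)$ for all stopping times $S$, where $D_\infty=0$.

Since $g_{b+q}$ is bounded on $(-\infty,r^*]$, the change of measure gives
$$\mathbb E[D_\tau e^{-q\tau}]=e^{(r^*-r)/a}\,\frac{g_{b+q}(r)}{g_{b+q}(r^*)},\qquad r\le r^*,\ q\ge0. \tag{2.4}$$
In particular, $\mathbb E[D_\tau]=\psi(r)$. We shall also need the locally bounded function
$$K(r):=\mathbb E\Big[\int_0^\infty r_t^+D_t\overline L_t\,\mathrm dt\Big].$$

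**Lemma 2.2.** *It holds that $x\le V(r,x)\le x\psi(r)+K(r)$, and $V(r,x)/x\to\psi(r)$ as $x\to\infty$.*

*Proof.* Let $C$ be admissible and $S_y=\inf\{t:C_t>y\}$. Write $C=C\wedge x+(C-x)^+$ and apply the identity behind (2.2) to the second term. This gives
$$V^C(r,x)\le\int_0^x\mathbb E[D_{S_y}]\,\mathrm dy+K(r), \tag{2.5}$$
and hence the upper bound. Consuming everything at time $0$ gives $V\ge x$. Consuming everything at time $\tau$ gives $V(r,x)\ge\mathbb E[D_\tau X_\tau;\underline X_\tau\ge0]$, and the limit follows from Fatou's lemma. $\square$

## 3 The Optimal Strategy

A higher rate should make retained capital less attractive. We first prove this for consumption on a time grid and use it to define $R$. Afterwards we verify the corresponding strategy.

### 3.1 The function $R$

For $h=2^{-n}$, let $V^h$ be the value function over the admissible strategies that consume only at the times $0,h,2h,\dots$ Define
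$$\mathcal Pf(r,x):=\mathbb E\big[D_hf(r_h,X_h);\,\underline X_h\ge0\big],\qquad \mathcal Mf(r,x):=\sup_{0\le y\le x}\{x-y+f(r,y)\}.$$
This is a discrete-time dynamic programme with non-negative rewards. Its value is the limit of value iteration and solves the Bellman equation [4, Chapter 9]:
$$V^h=\lim_{k\to\infty}(\mathcal M\mathcal P)^k0,\qquad V^h=\mathcal M\mathcal PV^h .$$

**Lemma 3.1.** *$V^h\uparrow V$ as $h\downarrow0$.*

*Proof.* Let $C$ be admissible and $T=T^C$. Define a grid strategy $C^h$ as follows. At each grid time $t$ up to which its wealth has been non-negative, it is raised to $\max\{C^h_{t-},\min(C_t,X_t)\}$. Then $C^h\le C$, and $C^h_t=C_t$ at all grid times $t<T$.

If $C$ has no jump at $T$, it follows that $C^h_t\to C_t$ for almost all $t$. If $C$ jumps at $T$, then $X_T=C_T>C_{T-}$. For small $h$, the strategy $C^h$ then survives until the first grid time $t_h\ge T$, and $C^h_{t_h}\ge\min(C_T,X_{t_h})\to C_T$. So the same conclusion holds. The claim follows from (2.2) by dominated convergence. $\square$

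**Lemma 3.2.** *For $r\le r'$, the functions*
$$x\mapsto V(r,x)-x\qquad\text{and}\qquad x\mapsto V(r,x)-V(r',x)$$
*are non-negative and non-decreasing. The same is true for $V^h$.*

*Proof.* Let $\mathcal K$ be the class of functions $f$ such that $f(r,\cdot)$ and $f(r,\cdot)-f(r',\cdot)$ are non-negative and non-decreasing whenever $r\le r'$. Let $f\in\mathcal K$. By (2.1), $r_h\le r_h'$ and $D_h\ge D'_h$. Hence
$$D_hf(r_h,y)-D_h'f(r_h',y)=(D_h-D_h')f(r_h,y)+D_h'\big(f(r_h,y)-f(r_h',y)\big)$$
is non-negative and non-decreasing in $y$. The event $\{x+\underline L_h\ge0\}$ increases with $x$. Thus $\mathcal Pf\in\mathcal K$.

Next, put $G_1(y)=f(r,y)-y$ and $G_2(y)=f(r',y)-y$. Let $x\le x'$, $y\le x$ and $y'\le x'$. Since $G_1-G_2$ is non-decreasing,
$$G_1(y)+G_2(y')\le G_1(y\vee y')+G_2(y\wedge y')\le\sup_{[0,x']}G_1+\sup_{[0,x]}G_2 .$$
Taking suprema over $y$ and $y'$ yields
$$\mathcal Mf(r,x)+\mathcal Mf(r',x')\le\mathcal Mf(r,x')+\mathcal Mf(r',x).$$
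Clearly $\mathcal Mf(r,\cdot)\ge\mathcal Mf(r',\cdot)$, and $\mathcal Mf(r,x)-x$ is non-negative and non-decreasing in $x$. So $\mathcal Mf\in\mathcal K$. All these properties pass to pointwise limits. $\square$

Write $F(r,x)=V(r,x)-x$ and $F^h(r,x)=V^h(r,x)-x$. By Lemma 3.2, the increments of these functions in $x$ are non-negative and non-increasing in $r$. We define $R:\mathbb R\to[-\infty,\infty]$ by $R(x):=\infty$ for $x\le0$ and
$$R(x):=\inf\{r:\ F(r,\cdot)\text{ is constant on a neighbourhood of }x\},\qquad x>0. \tag{3.1}$$

If $R(x)<r$, then $F(r,\cdot)$ is constant near $x$, and so $R\le r$ near $x$. Thus $R$ is upper semicontinuous. If $R\le r$ on an open interval, then $F(r',\cdot)$ is constant on this interval for all $r'>r$. By (2.3), the same holds for $F(r,\cdot)$.

Let $\Lambda$ be the set of all $x>0$ at which $V(r,\cdot)$ is discontinuous for some $r$.

**Lemma 3.3.** *The set $\Lambda$ is countable. It is empty unless $L$ is a compound Poisson process without drift (possibly $L\equiv0$).*

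*Proof.* By Lemma 3.2, every discontinuity of $V(r,\cdot)$ is also one of the monotone function $V(-n,\cdot)$ for $n\ge-r$. So $\Lambda$ is countable. If $L$ is not a compound Poisson process, it does not stay at $0$ for a positive time. By the zero-one law, it then enters $(0,\infty)$ immediately or it enters $(-\infty,0)$ immediately.

• Suppose that $L$ enters $(0,\infty)$ immediately. Let $r'>r$ and $0<\eta<x/2$, and let $S$ be the first grid time with $L_S>2\eta$. Since $V^h\ge\mathcal PV^h$, optional stopping gives
$$V^h(r,x-\eta)\ge V^h(r',x+\eta)\,\mathbb E\big[D_S;\ S<\infty,\ r_S<r',\ \underline L_S>-x/2\big].$$
As $h\downarrow0$, the time $S$ decreases to $\inf\{t:L_t>2\eta\}$, which tends to $0$ with $\eta$. Fatou's lemma yields $V(r,x-)\ge V(r',x+)$. Now let $r'\downarrow r$.

• Suppose that $L$ enters $(-\infty,0)$ immediately. Let $C$ be admissible for the capital $x+\eta$ and put $S=\inf\{t:x+L_t<C_t\}$. Define $C'=C$ on $[0,S)$ and $C'=\max(C_{S-},x+L_S)$ on $[S,\infty)$. Then $C'$ is admissible for $x$. The strategy $C$ is ruined no later than $S+\theta$, where $\theta=\inf\{s:L_{S+s}-L_S<-\eta\}$. Hence, on $\{S<\infty\}$,
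$$0\le C_t-C'_t\le\eta+\sup_{s\le\theta}(L_{S+s}-L_S).$$
Given $S<\infty$, the law of the right side depends only on $\eta$, and it converges to the point mass at $0$ as $\eta\downarrow0$. Also $C_t-C_t'\le x+\eta+\overline L_t$. By (2.2) and dominated convergence, $V(r,x+\eta)-V(r,x)\to0$ uniformly for bounded $x$. $\square$

### 3.2 Postponing small payments

For $\varepsilon>0$ consider the closed set
$$A_\varepsilon:=\{(r,x)\in\mathbb R^2:\ R(y)\le r\text{ for all }y\in(x-2\varepsilon,x)\}.$$
At a point of $A_\varepsilon$ one has $x\ge2\varepsilon$, and $F(r,\cdot)$ is constant on $(x-2\varepsilon,x)$. The next lemma shows that waiting outside $A_\varepsilon$ costs little more than the interest on the amount $2\varepsilon$. Put
$$N_t:=\max\big\{2\varepsilon,\ V(r_t,X_t+)\,\mathbb 1_{[\underline X_t\ge0]}\big\},$$
where $V(r,x+)$ denotes the right limit in $x$. By (2.3), $N_t$ is an upper semicontinuous function of $(r_t,X_t,\underline X_t)$.

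**Lemma 3.4.** *Let $S$ be a bounded stopping time such that $(r_t,X_t)\notin A_\varepsilon$ for all $t<S$. Then*
$$\max\{2\varepsilon,V(r,x)\}\le\mathbb E\Big[D_SN_S+2\varepsilon\int_0^S|r_t|D_t\,\mathrm dt\Big]. \tag{3.2}$$

*Proof.* • Let $\Gamma$ be a compact set disjoint from $A_\varepsilon$. We claim that for all small $h$,
$$V^h(r,x)=\sup_{0\le c\le2\varepsilon\wedge x}\{c+\mathcal PV^h(r,x-c)\},\qquad (r,x)\in\Gamma,\ x\ge0. \tag{3.3}$$
By compactness, it suffices to prove this near a given point $(r,x)\notin A_\varepsilon$. The case $x<2\varepsilon$ is trivial. Otherwise, there are $r'>r$ and $y_1<y_2$ in $(x-2\varepsilon,x)$ with $F(r',y_1)<F(r',y_2)$. By Lemma 3.1, the same inequality holds for $F^h$ if $h$ is small. Lemma 3.2 then gives $F^h(s,z)>F^h(s,y_1)$ for all $s<r'$ and $z\in(y_2,y_1+2\varepsilon)$. Since
$$F^h(s,z)=\sup_{y\le z}\{\mathcal PV^h(s,y)-y\},$$
only the points $y>y_1>z-2\varepsilon$ matter in this supremum. This proves (3.3).

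• Let $N^h_t=\max\{2\varepsilon,V^h(r_t,X_t)\mathbb 1_{[\underline X_t\ge0]}\}$, so that $N^h\le N$. For $0\le c\le2\varepsilon$ we have
$$c+V^h(r_h,X_h-c)\mathbb 1_{[\underline X_h\ge c]}\le N^h_h,\qquad c(1-D_h)\le2\varepsilon\int_0^h|r_t|D_t\,\mathrm dt .$$
Thus, for initial points in $\Gamma$, formula (3.3) gives
$$N_0^h\le\mathbb E\Big[D_hN^h_h+2\varepsilon\int_0^h|r_t|D_t\,\mathrm dt\Big].$$
This inequality is also true whenever the current value of $N^h$ is $2\varepsilon$, in particular after ruin. Hence $D_tN^h_t+2\varepsilon\int_0^t|r_s|D_s\,\mathrm ds$ is a submartingale on the grid, up to the first grid time at which $(r_t,X_t)\notin\Gamma$.

• Choose compact sets $\Gamma_j\subset\operatorname{int}\Gamma_{j+1}$ whose union is $\mathbb R^2\setminus A_\varepsilon$. Put $S_j=S\wedge\inf\{t:(r_t,X_t)\notin\Gamma_j\}$. We stop the submartingale at the first grid time $t$ with $t\ge S$ or $(r_t,X_t)\notin\Gamma_j$. By right-continuity, these times decrease to $S_j$ as $h\downarrow0$. Lemma 2.1 provides an integrable upper bound. So upper semicontinuity and Fatou's lemma give (3.2) with $S_j$ in place of $S$.

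Let $S'=\lim_jS_j$. By quasi-left-continuity, $(r_t,X_t,\underline X_t)$ at $S_j$ converges a.s. to its value at $S'$. On $\{S'<S\}$, the point $(r_{S'},X_{S'})$ would lie outside every $\operatorname{int}\Gamma_j$, hence in $A_\varepsilon$. This is excluded, so $S'=S$. Another application of Fatou's lemma proves (3.2). $\square$

We now consume the amount $\varepsilon$ whenever the state is in $A_\varepsilon$. Set $S_0=0$ and
$$S_k=\inf\{t\ge S_{k-1}:(r_t,X_t-(k-1)\varepsilon)\in A_\varepsilon\},\qquad c^\varepsilon_t=\varepsilon\,\#\{k\ge1:S_k\le t\}.$$
Since $A_\varepsilon$ is closed, each payment is made in $A_\varepsilon$ and leaves a wealth of at least $\varepsilon$. Hence $S_k\to\infty$. Let $C^\varepsilon$ be $c^\varepsilon$ stopped at its ruin time. It is an admissible strategy.

**Lemma 3.5.** *Let $x>0$, and suppose that a.s. $X_t-k\varepsilon\notin\Lambda$ for all $t\ge0$ and $k\in\mathbb N_0$. Then*
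$$V(r,x)\le V^{C^\varepsilon}(r,x)+2\varepsilon\,\mathbb E\Big[\int_0^\infty|r_t|D_t\,\mathrm dt\Big].$$

*Proof.* Define $N$ as above, but with the controlled wealth $X-c^\varepsilon$ in place of $X$. At time $0$ and at the payments, the wealth is positive and lies outside $\Lambda$. So the right limits in the definition of $N$ can be dropped at these times.

A payment from $y$ to $y-\varepsilon$ at time $s$ satisfies $V(r_s,y)=\varepsilon+V(r_s,y-\varepsilon)$. Indeed, $F(r_s,\cdot)$ is constant on $(y-2\varepsilon,y)$ and continuous at $y$. Hence a payment lowers $N$ by at most $\varepsilon$ before ruin, and it does not change $N$ after ruin.

On each interval $[S_{k-1}\wedge t,S_k\wedge t]$ we apply Lemma 3.4 and the strong Markov property. Summing over $k$, with the bound from Lemma 2.1, gives
$$V(r,x)\le\mathbb E\Big[\int_{[0,t]}D_s\,\mathrm dC^\varepsilon_s+D_tN_t+2\varepsilon\int_0^t|r_s|D_s\,\mathrm ds\Big].$$
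By Lemma 2.1, $\mathbb E[D_tN_t]\to0$ as $t\to\infty$. $\square$

### 3.3 The barrier strategy for the rate

Fix $(r,x)$ and a path of $(r_t,X_t)$. Let $\mathcal G$ be the set of right-continuous non-decreasing functions $c\ge0$ such that
$$r_t\le R(X_t-c_t)\qquad\text{for all }t\ge0 .$$
It contains $\overline X$, because $R=\infty$ on $(-\infty,0]$. From now on, $c^\varepsilon$ and $C^\varepsilon$ are constructed for the shifted initial point $(r-\varepsilon,x+\varepsilon/2)$. The corresponding rate is $r_t^\varepsilon=r_t-\varepsilon e^{-at}$.

**Lemma 3.6.** *The set $\mathcal G$ has a least element $c^*$, and the process $c^*$ is adapted. One has $c^\varepsilon<c^*+\varepsilon/2$. As $\varepsilon\downarrow0$, $c_t^\varepsilon\to c^*_t$ at all continuity points $t>0$ of $c^*$.*

*Proof.* Let $c\in\mathcal G$. We show by induction that $k\varepsilon<c_{S_k}+\varepsilon/2$ whenever $S_k<\infty$. This is clear for $k=0$. Suppose it holds for $k-1$, and put
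$$y=X_{S_k}+\varepsilon/2-(k-1)\varepsilon,\qquad z=X_{S_k}-c_{S_k}.$$
Then $z<y$. On $(y-2\varepsilon,y)$ we have $R\le r^\varepsilon_{S_k}<r_{S_k}$, whereas $R(z)\ge r_{S_k}$. Hence $z\le y-2\varepsilon<y-\varepsilon$, which is the claim for $k$. Consequently,
$$c^\varepsilon<c+\varepsilon/2\qquad\text{for every }c\in\mathcal G. \tag{3.4}$$

By Helly's theorem, every sequence $\varepsilon\downarrow0$ has a subsequence along which $c^\varepsilon$ converges to a right-continuous non-decreasing function $c^*$ at its continuity points $t>0$. By construction, $(r^\varepsilon_t,X_t+\varepsilon/2-c^\varepsilon_t)\notin A_\varepsilon$ for all $t$. So there is a point $y_\varepsilon$ within $2\varepsilon$ of $X_t+\varepsilon/2-c_t^\varepsilon$ with $R(y_\varepsilon)>r^\varepsilon_t$. Upper semicontinuity gives $R(X_t-c^*_t)\ge r_t$, first at the continuity points and then, by right-continuity, for all $t$.

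Thus $c^*\in\mathcal G$, and by (3.4) it is the least element. In particular, the limit does not depend on the subsequence. It is adapted because the filtration is right-continuous. $\square$

Put $T^*=\inf\{t\ge0:X_t<c^*_t\}$ and $C^*_t=c^*_{t\wedge T^*}$. In words, $C^*$ consumes as little as possible subject to $r_t\le R(X_t^{C^*})$, until ruin.

**Theorem 3.7.** *Let $\mathbb E[Z_1^+]<\infty$, $b>0$ and $\kappa\in\mathbb R$, and let $R$ be given by (3.1). Then $C^*$ is admissible and optimal for every $(r,x)\in\mathbb R\times\mathbb R_+$. For each $x$, it is the only optimal strategy for all $r$ outside a countable set.*

*Proof.* • *Admissibility.* On $\{T^*<\infty\}$ we have $X_{T^*}\le c^*_{T^*}$. Suppose that both $X_{T^*}$ and $c^*_{T^*-}$ were smaller than $c^*_{T^*}$. On a short interval $[T^*,T^*+\eta)$ we could then replace $c^*$ by a smaller constant exceeding both $X$ and $c^*_{T^*-}$. The result would still belong to $\mathcal G$, which contradicts minimality. Hence
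$$c^*_{T^*}=\max\{c^*_{T^*-},X_{T^*}\}, \tag{3.5}$$
and $C^*$ is admissible.

• *Convergence of $C^\varepsilon$.* Let $T^\varepsilon$ be the ruin time of $X+\varepsilon/2-c^\varepsilon$. By Lemma 3.6, $T^\varepsilon\ge T^*$, and $C^\varepsilon_t\to C^*_t$ for almost all $t<T^*$.

Let $T^*<\infty$. There are continuity points $s>T^*$ of $c^*$, arbitrarily close to $T^*$, with $X_s<c^*_s$. Hence $T^\varepsilon\to T^*$. Lemma 3.6 gives
$$\limsup_{\varepsilon\downarrow0} c^\varepsilon_{T^\varepsilon}\le c^*_{T^*},\qquad \liminf_{\varepsilon\downarrow0} c^\varepsilon_{T^\varepsilon}\ge c^*_{T^*-}.$$
Also $c^\varepsilon_{T^\varepsilon}\ge X_{T^\varepsilon}\to X_{T^*}$. By (3.5), $C^\varepsilon_t\to C^*_t$ for all $t>T^*$.

• *Optimality.* The hypothesis of Lemma 3.5 holds at $(r-\varepsilon,x+\varepsilon/2)$ for all but countably many $\varepsilon$. This is trivial if $\Lambda$ is empty. Otherwise $L$ is a compound Poisson process, and we let $\xi_j$ be the sum of its first $j$ jumps. For fixed $j,k\ge0$ and $y\in\Lambda$, the events $\{x+\xi_j+(\frac12-k)\varepsilon=y\}$ are disjoint for different $\varepsilon$. So only countably many of them have positive probability.

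Along a sequence of suitable $\varepsilon\downarrow0$, formula (2.2), dominated convergence and Lemma 3.5 yield
$$V^{C^*}(r,x)=\lim V^{C^\varepsilon}(r-\varepsilon,x+\varepsilon/2)\ge\limsup V(r-\varepsilon,x+\varepsilon/2)\ge V(r,x).$$

• *Uniqueness.* By (2.1), each $V^C(\cdot,x)$ is convex. Hence $V(\cdot,x)$ is convex, and it is differentiable outside a countable set. Let $r$ be a point of differentiability. Every strategy $C$ that is optimal at $(r,x)$ then satisfies
$$\mathbb E\Big[\int_{[0,\infty)} B(t)D_t\,\mathrm dC_t\Big]=-V_r(r,x). \tag{3.6}$$

Let $C^1,C^2$ be optimal and $T=T^{C^1}\wedge T^{C^2}$. Define
$$C'_t=C^1_{t\wedge T}\vee C^2_{t\wedge T},\qquad C=C^1+C^2-C'.$$
The strategy $C'$ is ruined at $T$. The strategy $C$ equals $C^1\wedge C^2$ on $[0,T]$, and afterwards it follows the surviving strategy, if there is one. Both are admissible. Their returns add up to $2V(r,x)$, so both are optimal.

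Let $Y\ge Y'$ be the wealth processes of $C$ and $C'$, each set to zero from its ruin time on. It is admissible to follow $C$ up to time $t$, consume $Y_t-Y'_t$, and then follow the increments of $C'$. Since $C$ is optimal,
$$\mathbb E\Big[\int_{(t,\infty)}D_s\,\mathrm dC_s\Big]\ge\mathbb E[D_t(Y_t-Y_t')]+\mathbb E\Big[\int_{(t,\infty)}D_s\,\mathrm dC'_s\Big].$$
We integrate against $e^{-at}\mathrm dt=\mathrm dB(t)$ and use (3.6) for $C$ and $C'$. This shows that $Y=Y'$ almost everywhere, and by right-continuity everywhere.

Thus $C=C'$ on $[0,T)$. If $C_T<C'_T$, then $C'$ jumps at $T$, so $X_T=C_T'$ and $Y_T>0=Y'_T$. This is impossible. Hence $C^1=C^2$ on $[0,T]$. Both strategies are then ruined at $T$, and they coincide. $\square$

**Remark 3.8.** At the rate $r$, the wealth is kept in the closed set $\{x:R(x)\ge r\}$. This set may consist of several bands, and it shrinks as $r$ grows. For $L_t=\mu t$ with $\mu>0$, the value function is affine in $x$ with slope $\psi(r)$. Then $R\equiv r^*$ on $(0,\infty)$, and $C^*$ is the strategy of [6].

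## 4 The Shape of the Barrier

The critical rate of the deterministic problem governs large wealth in every model.

**Theorem 4.1.** *Under the assumptions of Theorem 3.7, $\lim_{x\to\infty}R(x)=r^*$.*

*Proof.* • Let $C$ be admissible for $x>0$, let $\eta>0$, and put $S_y=\inf\{t:C_t>y\}$. The strategy $C+\eta\mathbb 1_{[S_y,\infty)}$ is admissible for $x+\eta$. Hence
$$V(r,x+\eta)\ge V^C(r,x)+\eta\,\mathbb E[D_{S_y}].$$
Averaging over $y\in(0,x)$, using (2.5) and taking the supremum over $C$, we find
$$V(r,x+\eta)-V(r,x)\ge\eta\,\frac{V(r,x)-K(r)}x .$$
For $r<r^*$, the fraction tends to $\psi(r)>1$. So for large $x$ the function $F(r,\cdot)$ is not constant near $x$, which implies $R(x)\ge r$. Thus $\liminf_{x\to\infty} R(x)\ge r^*$.

• Suppose that $R(y_n)>\bar r>r^*$ for a sequence $y_n\to\infty$. Start at $(r,y_n+1)$ with a fixed $r\in(r^*,\bar r)$, and let
$$S=1\wedge\inf\{t:\ r_t\notin(r^*,\bar r)\text{ or }|L_t|\ge1\}.$$
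For $t<S$ we have $y_n\in(X_t-2,X_t)$ and $r_t<R(y_n)$, so $(r_t,X_t)\notin A_1$. Lemmas 3.4 and 2.2, together with $\psi(r_S)=1$, give
$$y_n\le y_n\mathbb E[D_S]+\mathrm{const}.$$
Neither $S$ nor the constant depends on $n$. Hence $\mathbb E[D_S]\ge1$. But $S>0$ and the rate is positive on $[0,S]$, so $D_S<1$. This is a contradiction. $\square$

### 4.1 Barriers for the wealth

A *wealth barrier* is a Borel function $\beta:\mathbb R\to[0,\infty]$. The associated strategy is the right-continuous version of $\sup_{s\le t}(X_s-\beta(r_s))^+$, stopped at ruin. If $R$ is non-increasing, then $C^*$ is of this form.

**Assumption.** From now on, $\kappa=0$, $m:=\mathbb E[L_1]\in(0,\infty)$, and $L$ has downward jumps.

Let $T$ be the ruin time without consumption, and let
$$d:=\sup_{x\ge0}\mathbb E[-X_T\mid T<\infty]$$
be the largest mean deficit at ruin. Since ruin can be caused by a jump, $d\in(0,\infty]$. Further, put
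$$\chi(q):=\frac{g_q'(r^*)}{g_q(r^*)},\qquad\Theta:=-\frac{\chi''(b)}{\chi'(b)} .$$
Here $a\chi'(q)$ is the covariance of $u$ and $\log u$ under the normalised integrand of $g_q(r^*)$, so $\chi'(b)>0$. The constant $\Theta$ depends only on the parameters of the rate.

**Lemma 4.2.** *Suppose that waiting for the critical rate is always optimal, that is,*
$$V(r,x)=\mathbb E\big[D_\tau V(r^*,X_\tau);\,\underline X_\tau\ge0\big]\qquad\text{for all }r<r^*,\ x\ge0. \tag{4.1}$$
*Then $d\le K(r^*)+m\Theta$.*

*Proof.* Write $v(x)=V(r^*,x)=x+\varphi(x)$. By Lemmas 2.2 and 3.2, $\varphi$ is non-decreasing and $0\le\varphi\le K(r^*)$.

• *Short excursions below $r^*$.* For $\delta>0$, put $\psi_\delta=\psi(r^*-\delta)=1+O(\delta^2)$. Let $\zeta$ be independent of $L$, with the law of $\tau$ under $\psi_\delta^{-1}D_\tau\,\mathrm d\mathbb P$ for the initial rate $r^*-\delta$. By (2.4),
$$\log\mathbb E[e^{-q\zeta}]=-\int_{r^*-\delta}^{r^*}\Big(\frac{g'_{b+q}(s)}{g_{b+q}(s)}-\frac{g_b'(s)}{g_b(s)}\Big)\mathrm ds .$$
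Differentiating at $q=0$, we obtain
$$\mathbb E[\zeta]=\chi'(b)\delta+O(\delta^2),\qquad \Theta_\delta:=\mathbb E[\zeta^2]/\mathbb E[\zeta]\to\Theta\quad\text{as }\delta\downarrow0. \tag{4.2}$$
Since $L$ is independent of the rate, (4.1) reads $V(r^*-\delta,x)=\psi_\delta\Phi(x)$, where
$$\Phi(x):=\mathbb E[v(x+L_\zeta);\,x+\underline L_\zeta\ge0].$$

• *One step.* We claim that
$$\Phi(x)\le v(x)+\big(m+\eta_\delta(1+x)\big)\mathbb E[\zeta]\qquad\text{for all }x\ge0, \tag{4.3}$$
where $\eta_\delta\ge0$ does not depend on $x$ and tends to $0$ as $\delta\downarrow0$. By Lemma 3.2, $\psi_\delta\Phi-v$ is non-decreasing. So for $y\ge x$,
$$\begin{aligned}\Phi(x)-v(x)&\le\Phi(y)-v(y)+(\psi_\delta-1)\Phi(y)\\&\le m\mathbb E[\zeta]+\mathbb E[(y+L_\zeta)^-]+\mathbb E[\varphi(y+L_\zeta^+)-\varphi(y)]+(\psi_\delta-1)\Phi(y).\end{aligned}$$
Put $n=\delta^{-3/4}$ and average over $y\in[x+n,x+2n]$. As $\Phi(y)\le y+\mathrm{const}$, the last term contributes at most $(1+x)O(\delta^{5/4})$.

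For the other terms, write $L=L^{(k)}+J^{(k)}$, where $J^{(k)}$ is the sum of the jumps of modulus greater than $k\ge1$. If $\Pi$ is the Lévy measure, then by (4.2),
$$\mathbb E|J^{(k)}_\zeta|\le\mathbb E[\zeta]\int_{|u|>k}|u|\,\Pi(\mathrm du),\qquad\mathbb E[(L^{(k)}_\zeta)^2]=O(\delta)\ \text{ for fixed }k .$$
In particular, $\mathbb E|L_\zeta|=O(\sqrt\delta)$. The average of the term containing $\varphi$ is therefore at most $K(r^*)\mathbb E[L_\zeta^+]/n=O(\delta^{5/4})$. Finally, for $y\ge n$,
$$(y+L_\zeta)^-\le|J^{(k)}_\zeta|+(L_\zeta^{(k)})^2/n .$$
Since $k$ is arbitrary, $\mathbb E[(y+L_\zeta)^-]=o(\delta)$ uniformly in $y\ge n$. This proves (4.3).

• *Iteration.* Let $0=s_0<s_1<\dots$ be a renewal process independent of $L$, with increments distributed as $\zeta$. Let $s(u)$ be its first epoch after $u$. Lorden's inequality [12] states that
$$\mathbb E[s(u)-u]\le\Theta_\delta\qquad\text{for all }u\ge0 .$$
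Fix $x$ and $t$. Let $S$ be the first epoch $s_k$ such that $s_k>t$ or $\underline X_{s_k}<0$, and put $G=\{\underline X_S<0\}$. Summing (4.3) over the epochs before $S$ and using Wald's identity gives
$$\mathbb E[v(X_S);G^c]\le v(x)+m\mathbb E[S]+\eta_\delta\,\mathbb E[1+\overline X_t]\,\mathbb E[s(t)].$$
The last term tends to $0$ with $\delta$. Conditionally on the renewal process, $S$ is a bounded stopping time, so $\mathbb E[X_S]=x+m\mathbb E[S]$. Therefore,
$$\mathbb E[\varphi(X_S);G^c]-\mathbb E[X_S;G]\le\varphi(x)+o(1). \tag{4.4}$$

Given the renewal process, the event $G=\{\underline X_{s(t)}<0\}$ belongs to $\mathcal F_T$. It contains $\{T\le t\}$, and on it $T\le S\le s(T)$ and $X_T\le0$. Optional stopping and Lorden's inequality yield
$$\mathbb E[X_S;G]=\mathbb E[X_T+m(S-T);G]\le\mathbb E[X_T;T\le t]+m\Theta_\delta\,\mathbb P[T<\infty].$$
On $\{T=\infty\}$ we have $S>t$, and hence $\varphi(X_S)\ge\varphi(\inf_{u\ge t}X_u)$.

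We insert both estimates into (4.4), let $\delta\downarrow0$, and then let $t\to\infty$. Since $m>0$, we have $X_u\to\infty$, and we arrive at
$$\varphi(\infty)\mathbb P[T=\infty]+\mathbb E[-X_T;T<\infty]-m\Theta\,\mathbb P[T<\infty]\le\varphi(\infty).$$
Thus $\mathbb E[-X_T\mid T<\infty]\le\varphi(\infty)+m\Theta\le K(r^*)+m\Theta$ for every $x$. $\square$

**Theorem 4.3.** *Let $L$ be independent of the rate, with mean $m\in(0,\infty)$ and with downward jumps. Suppose that*
$$d>K(r^*)+m\Theta. \tag{4.5}$$
*Then no wealth barrier is optimal for all initial values. Moreover, $R(x)<r^*$ for some $x>0$, so that $R$ fails to be non-increasing. Condition (4.5) holds in the following cases:*

1. *for all parameters of the rate with $b>0$, if $\mathbb E[e^{-\theta L_1}]=\infty$ for every $\theta>0$;*
2. *for every $L$ as above, if $(a,\tilde b,\tilde\sigma)$ is replaced by $(na,n\tilde b,n^{3/2}\tilde\sigma)$ with $n$ large enough.*

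*Proof.* • Suppose that a wealth barrier $\beta$ is optimal for all initial values. If $\beta(r)<\infty$, then
$$V(r,x)\le x-\beta(r)+V(r,\beta(r))\qquad\text{for }x>\beta(r).$$
By Lemma 2.2, this is impossible for $r<r^*$. Hence $\beta=\infty$ on $(-\infty,r^*)$. The strategy therefore consumes nothing before $\tau$ and starts afresh at $\tau$. The strong Markov property gives (4.1), which contradicts (4.5) by Lemma 4.2.

If $R\ge r^*$ everywhere, then $C^*$ also consumes nothing before $\tau$ and starts afresh at $\tau$. Theorem 3.7 leads to the same contradiction. So $R(x)<r^*$ for some $x>0$. By Theorem 4.1, $R$ cannot be non-increasing.

• For case 1, we show that $d<\infty$ forces an exponential moment. Let $I=-\inf_{t\ge0}L_t$, which is finite a.s. On $\{T<\infty\}=\{I>x\}$ we have $I-x=-X_T+I'$, where $I'$ is a copy of $I$ independent of $\mathcal F_T$. Choose $x$ with $\mathbb P[I>x]\le\frac12$. Then
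$$\mathbb E[I\wedge k]\le x+\tfrac12\big(d+\mathbb E[I\wedge k]\big)\qquad\text{for all }k,$$
and so $\mathbb E[I]<\infty$. The function $\ell(x)=\mathbb E[(I-x)^+]$ now satisfies
$$\ell(x)\le(d+\mathbb E[I])\,\mathbb P[I>x]=-(d+\mathbb E[I])\,\ell'(x)$$
for almost all $x\ge0$. Hence $\ell$ decays exponentially. Since $-L_1\le I$, it follows that $\mathbb E[e^{-\theta L_1}]<\infty$ for some $\theta>0$. In case 1 we therefore have $d=\infty$.

• In case 2, the new rate has the law of $\{nr_{nt}\}$, and the new discount factor has the law of $\{D_{nt}\}$. The critical rate becomes $nr^*$. By (4.2), $\Theta$ becomes $\Theta/n$. The constant $K(r^*)$ becomes
$$\mathbb E\Big[\int_0^\infty r_t^+D_t\overline L_{t/n}\,\mathrm dt\Big],\qquad r_0=r^*,$$
which tends to $0$ by dominated convergence. Since $d>0$ does not change, (4.5) holds for large $n$. $\square$

**Example 4.4.** Take the parameters of [6], namely $a=1$, $\tilde\sigma=2$ and $\tilde b=4$. Then $b=2$, $\sigma^2=2$ and $\hat b=0$. With $\mathcal N$ denoting the standard normal distribution function, the equation $H'(r)=0$ becomes
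$$(r^2-2r+2)\sqrt\pi\,e^{r^2/4}\mathcal N(r/\sqrt2)=2-r .$$
Its solution is $r^*\approx0.4936$. The value $2.4936$ in the arXiv version of [6] differs from it by $b-\hat b=2$, because $b$ is used there as the long-term mean under $\mathbb Q$.

Let $L$ be an independent Cramér–Lundberg process with premium rate $\mu$ and a positive safety loading. For Pareto claims with a finite mean, or Weibull claims with shape parameter less than one, case 1 of Theorem 4.3 applies. A wealth barrier is optimal for every constant positive discount rate by [11]. Under the Ornstein–Uhlenbeck rate, no wealth barrier is optimal for all initial values.

For exponential claims with mean $1/\gamma$, we have $d=1/\gamma$. Since $\overline L_t\le\mu t$ and $m\le\mu$, condition (4.5) holds as soon as
$$\frac1{\gamma\mu}>\Theta+\mathbb E\Big[\int_0^\infty t\,r_t^+D_t\,\mathrm dt\Big],\qquad r_0=r^* .$$
In all these cases the optimal strategy is the barrier $R$ for the rate. It drops below $0.4936$ at some wealth level and tends to this value as the wealth grows.
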